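\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ex}{\mathcal{E}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Which Margin Based Classifiers Can Be Trained without Labels?\\ Sharp Limits for Locally Dependent Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balasubramanian, Donmez and Lebanon propose to train logistic regression, boosting and SVM from unlabeled data and the class prior, by treating the classifier's score as normal within each class. They motivate normality by a sparse dependency graph on the features. We ask what this dependence assumption itself determines, and find that it separates the three methods. With $s$ informative features and unlimited unlabeled data, the minimax excess risk over a Euclidean ball is exactly $0$ for logistic regression, $s^{-\Theta(s)}$ for boosting, and of order $1/(\sqrt s\log s)$ for SVM. We also show that the risk of a continuous margin loss is determined exactly if and only if the odd part of the loss is a polynomial. For a fixed classifier in the central limit regime in dimension $d$, the unavoidable ambiguity has order $1/d$ for the hinge risk and $1/\sqrt d$ for the error rate.
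\end{abstract}

\section{Introduction}
A linear classifier predicts $Y\in\{-1,+1\}$ from $X\in\R^d$ by the sign of the score $f_\theta(X)=\sum_j\theta_jX_j$. It is usually fitted by minimizing a risk
\[
R_P(\theta)=\E_P\,\phi(Yf_\theta(X)),
\]
where $P$ is the joint distribution of $(X,Y)$. Boosting, logistic regression and SVM correspond to
\[
\phi_{\exp}(z)=e^{-z},\qquad \phi_{\log}(z)=\log(1+e^{-z}),\qquad \phi_{\rm hinge}(z)=(1-z)_+ .
\]

Balasubramanian, Donmez and Lebanon \cite{BDL} observed that labels are unnecessary when the class prior is known and not uniform, and $f_\theta(X)$ is normal given $Y$. A mixture of two Gaussians fitted to the unlabeled scores then yields the risk, whatever the loss. They support normality with central limit theorems, the most realistic of which assumes bounded features with a dependency graph of bounded degree.

In any finite dimension that assumption makes the score only approximately normal, so the Gaussian fit can retain a bias as the sample grows. How much of this error could a better method remove, and how much is due to the absence of labels?

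In this paper we answer the question for methods that may use the whole distribution of $X$. For logistic regression all of the error can be removed, and for boosting all but a superexponentially small part. For SVM a polynomial error remains, and we find its exact order. That order is larger for training than for evaluating a classifier that obeys the central limit theorem, because the minimizer may lie in a direction where the features nearly cancel.

\section{Unsupervised Identification of the Risk}
We begin with the model and a summary of the results on training.

\begin{defn}
A graph on the features is a dependency graph for a distribution if any two disjoint sets of features with no edge between them are independent.
\end{defn}

We make two assumptions. First, $p=P(Y=1)\in(0,1)$ is known and differs from $q=1-p$. Second, $X\in[-1,1]^d$, and each class conditional distribution $P_+,P_-$ has a dependency graph of maximal degree at most $D$. The graphs are unknown and may differ. Let $\M$ be the set of such $P$, in all dimensions.

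\begin{defn}
Feature $j$ is informative if $X_j$ has different distributions under $P_+$ and $P_-$. The set $\M_s$ consists of the $P\in\M$ with at least $s$ informative features. We write $Q\sim P$ if $Q\in\M$ gives $X$ the same distribution as $P$ does.
\end{defn}

Fix a radius $B\ge3$ and put $R_P^*=\min_{\|\theta\|_2\le B}R_P(\theta)$. The constants $c,C>0$, and those in asymptotic notation, depend only on $p,D,B$. A learner $\mathcal A$ receives the distribution $P_X$ of $X$ and returns a point of the ball. The best excess risk that can be guaranteed without labels is
\[
\Ex_\phi(s)=\inf_{\mathcal A}\ \sup_{P\in\M_s}\ \big[R_P(\mathcal A(P_X))-R_P^*\big].
\]
Propositions \ref{p:poly}, \ref{p:exp}, \ref{p:upper} and \ref{p:lower} show that, for $D\ge6$ and all large $s$,
\[
\boxed{\quad \Ex_{\log}(s)=0,\qquad s^{-Cs}\le\Ex_{\exp}(s)\le s^{-cs},\qquad \Ex_{\rm hinge}(s)\asymp\frac1{\sqrt s\,\log s}.\quad}
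\]
Four remarks explain the scope of this statement and prepare its proof.
\begin{enumerate}
\item The upper bounds hold in every dimension. The examples behind the lower bounds have $d\le 8s$.
\item The upper bounds hold for the learner that picks any $Q\sim P$ and minimizes $R_Q$. They are attained from samples in the limit. Indeed, for fixed $d$ the set $\M$ is weakly compact. Choose $\hat P_n\in\M$ whose $X$-marginal is closest to the empirical distribution in the Prokhorov metric. Almost surely every limit point $Q$ satisfies $Q\sim P$, and $R_Q(\theta)$ is jointly continuous in $(Q,\theta)$.
\item The lower bounds use two models $Q^+\sim Q^-$ in $\M_s$ with average $P$. Since $R_{Q^+}+R_{Q^-}=2R_P$,
\begin{equation}\label{e:two}
\Ex_\phi(s)\ \ge\ R_P^*-\tfrac12\big(R^*_{Q^+}+R^*_{Q^-}\big).
\end{equation}
The same bound applies to randomized learners and to every sample size. Our two models share a dependency graph, so knowing it would not help.
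\item Let $\psi(z)=\phi(z)-\phi(-z)$, which is twice the odd part of $\phi$. Writing $P_yF$ for $\E_P[F\mid Y=y]$, we have the factorization \cite{Patrini}
\begin{equation}\label{e:fact}
R_P(\theta)=\E\,\phi(-f_\theta(X))+p\,P_+\psi(f_\theta).
\end{equation}
The first term needs no labels. For the three losses,
\[
\psi_{\log}(z)=-z,\qquad\psi_{\exp}(z)=-2\sinh z,\qquad\psi_{\rm hinge}(z)=\tfrac12\big(|z-1|-|z+1|\big)-z .
\]
\end{enumerate}

\subsection{What the Distribution of $X$ Determines}
The first proposition adapts the classical argument with three conditionally independent views \cite{HZ,AMR,SL}. Given $Q\sim P$, let $G$ be the union of the four dependency graphs. Let $\Gamma(j)$ consist of $j$ and its neighbors in $G$, so that $|\Gamma(j)|\le4D+1$.

\begin{prop}\label{p:id}
Let $P\in\M_s$ with $s>2(4D+1)$, and let $Q\sim P$. If $j$ is informative for $P$, the features outside $\Gamma(j)$ have the same joint distribution under $P_y$ and $Q_y$, for $y=\pm1$. In particular this holds for any $k$ features when $k(4D+1)<s$.
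\end{prop}
\begin{proof}
Greedily extend $j_1=j$ to three distinct, pairwise nonadjacent informative features $j_1,j_2,j_3$. Choose bounded functions $g_a$ of $X_{j_a}$ with $\E g_a=0$ and $u_a=P_+g_a-P_-g_a\ne0$. Then $P_+g_a=qu_a$ and $P_-g_a=-pu_a$. For any bounded function $F$ of the features outside $\Gamma(j)$, independence gives
\[
\E g_2g_3=pq\,u_2u_3,\qquad \E g_1g_2g_3=pq(q-p)\,u_1u_2u_3,\qquad \E g_1F=pq\,u_1(P_+F-P_-F).
\]
The corresponding identities for $Q$ have the same left sides. The first two determine $u_1$, and the third then determines $P_+F-P_-F$. Together with $\E F$ this determines $P_yF$. Finally, a set of $k$ features meets $\Gamma(j)$ for at most $k(4D+1)$ values of $j$.
\end{proof}

An interaction that involves all of these neighborhoods can escape detection. Say that a signed measure is \emph{hidden on $J$} if summing out any one coordinate in $J$ leaves the zero measure.

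\begin{prop}\label{p:hide}
Let $P\in\M_s$ have finite support, and let one graph of degree at most $D$ be a dependency graph for both $P_+$ and $P_-$. Let $J$ be a connected set of at least two features such that every nonconstant feature is in $J$ or adjacent to it. If $\Delta$ is hidden on $J$ and $|\Delta|\le\min(pP_+,qP_-)$, then $Q^\pm(x,y)=P(x,y)\pm y\Delta(x)$ belong to $\M_s$, satisfy $Q^\pm\sim P$, and have
\[
R_{Q^\pm}(\theta)=R_P(\theta)\pm\int\psi(f_\theta)\,d\Delta .
\]
\end{prop}
\begin{proof}
The measures $Q^\pm$ are nonnegative and have the same $X$-marginal as $P$. They agree with $P$ on $(X_S,Y)$ whenever $S\not\supseteq J$, so the prior and the informative features are unchanged. Take two disjoint nonempty sets of nonconstant features with no edge between them. If their union contained $J$, then $J$ would lie in one of them and be adjacent to the other. So the union misses a point of $J$, and the two sets remain independent given $Y$. The formula for the risk follows from \eqref{e:fact}.
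\end{proof}

\subsection{Losses Whose Risk Is Determined Exactly}
\begin{prop}\label{p:poly}
Let $\phi$ be continuous and $D\ge2$. The following are equivalent.
\begin{enumerate}
\item For some $s$, every $P\in\M_s$ and $Q\sim P$ satisfy $R_P(\theta)=R_Q(\theta)$ for all $\theta\in\R^d$.
\item The function $\psi$ is a polynomial.
\end{enumerate}
In particular, $\Ex_{\log}(s)=0$ for $s>2(4D+1)$.
\end{prop}
\begin{proof}
If $\psi$ has degree at most $k$, then $\psi(f_\theta)$ is a sum of functions of at most $k$ features. Proposition \ref{p:id} and \eqref{e:fact} give the first statement for $s>\max(k,2)(4D+1)$.

For the converse we may increase $s$, so let $d=s\ge3$ be odd. Given $Y=y$, let the features be independent signs with mean $y/2$. Apply Proposition \ref{p:hide} with a path through all features, and with $\Delta(x)$ a small multiple of $\prod_ix_i$. The first statement gives
\[
0=\sum_{x\in\{\pm1\}^s}\psi(\theta\cdot x)\prod_ix_i=(\partial_{\theta_1}\cdots\partial_{\theta_s}\psi)(0),\qquad\text{where }\partial_tg(z)=g(z+t)-g(z-t).
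\]
Each $\partial_t$ exchanges odd and even functions. Thus $g=\partial_t^{s-1}\psi$ is odd, and $2g(z)=(\partial_zg)(0)=0$ for all $z$ and $t$. Dividing by $t^{s-1}$ and letting $t\to0$ shows that $\psi^{(s-1)}=0$ in the sense of distributions.
\end{proof}

\section{Application 1: Evaluating a Fixed Classifier}
The hinge loss fails the test of Proposition \ref{p:poly}. We first measure this failure where the central limit theorem applies, and treat the error rate $\phi(z)=1\{z\le0\}$ alongside it. Call $\theta$ \emph{regular} for $P$ if $\|\theta\|_\infty\le B/\sqrt d$ and $f_\theta$ has variance at least $1/B$ under $P_+$.

We use two known facts about a sum of $d$ variables that are bounded by $A$ in absolute value and have a dependency graph of degree at most $D$. Let $\sigma^2$ be its variance. By \cite{Rinott}, its Kolmogorov distance from the normal law with the same mean and variance is at most $C(A/\sigma+\sqrt d\,A^2/\sigma^2+dA^3/\sigma^3)$. By \cite[Chapter 9]{FMN}, its cumulants satisfy
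\begin{equation}\label{e:cum}
|k_r|\le2^{r-1}r^{r-2}\,d\,(D+1)^{r-1}A^r .
\end{equation}

\begin{prop}\label{p:reg}
Let $D\ge2$ and $3(4D+1)<s\le d$. Consider the supremum of $|R_P(\theta)-R_Q(\theta)|$ over $d$-dimensional $P\in\M_s$, $Q\sim P$ and $\theta$ regular for $P$. As $d\to\infty$, it has exact order $d^{-1/2}$ for the error rate and $d^{-1}$ for the hinge loss.
\end{prop}
\begin{proof}
\emph{Upper bounds.} Let $\nu,\nu'$ be the laws of $f_\theta$ under $P_+,Q_+$. Their first three moments agree by Proposition \ref{p:id}. Both are within $C/\sqrt d$ of the same normal law in Kolmogorov distance, which settles the error rate.

For the hinge loss put $H(a)=\int(a-z)_+\,d(\nu-\nu')(z)$, so that $R_P-R_Q=p(H(1)-H(-1))$. The function $H$ has compact support, is $C/\sqrt d$-Lipschitz, and satisfies $H''=\nu-\nu'$. By \eqref{e:cum} we have $|k_r|/r!\le d(C/\sqrt d)^r$. Hence both cumulant series converge for $|t|\le t_0=c\sqrt d$. There they differ by at most $Ct^4/d$ and, if $c$ is small, have real part at most $-t^2/(4B)$. It follows that
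\[
|\hat H(t)|=t^{-2}|\hat\nu(t)-\hat\nu'(t)|\le Cd^{-1}t^2e^{-t^2/(4B)},\qquad|t|\le t_0 .
\]
Let $K$ be a probability density with $\int|x|K(x)\,dx\le C/t_0$ and $\hat K$ supported in $[-t_0,t_0]$. Then
\[
\|H\|_\infty\le\|H-H*K\|_\infty+\|H*K\|_\infty\le\frac{C}{t_0\sqrt d}+\int_{-t_0}^{t_0}|\hat H|\le\frac Cd .
\]

\emph{Lower bounds.} Let $m=\lceil\sqrt d\rceil$. Given $Y=y$, let $U_1,\dots,U_d$ be independent signs with mean $y/m$, with joint law $\beta_y$. Let $V$ be an independent vector of uniform signs. Set
\[
X_i=(U_i+V_i+2a/d)/4,\qquad\theta_i=2/m,
\]
where $a=1/2$ for the error rate and $a=0$ for the hinge loss. All features are informative. The conditional variance of the score tends to $1/2$, so $\theta$ is regular for large $d$.

Put $\omega=\min(p\beta_+,q\beta_-)$ and $g(u)=\E[\psi(f_\theta)\prod_iV_i\mid U=u]$. Let $\Delta$ be the image in $X$-space of $\omega(u)\sign(g(u))\,2^{-d}\prod_iv_i$. Proposition \ref{p:hide}, with a path through all features, gives a risk difference of $\sum_u\omega(u)|g(u)|$.

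Let $j$ count the positive entries of $u$, and restrict to $x=(j-d/2)/m\in[1,2]$. On this set $2^d\beta_y(u)\ge(1-m^{-2})^d(1-m^{-1})^{4m}\ge c$, so its $\omega$-mass is at least $c$. If $V$ has $n$ negative entries, then $f_\theta=(j-n+a)/m$ and $\prod_iV_i=(-1)^n$. Applying $\sum_{n\le l}(-1)^n\binom dn=(-1)^l\binom{d-1}l$ once for the error rate and twice for the hinge loss gives, respectively,
\[
|g(u)|=2^{1-d}\binom{d-1}j,\qquad |g(u)|=\frac{2^{-d}}m\left|\binom{d-2}{j-m-1}-\binom{d-2}{j+m-1}\right| .
\]
By Stirling's formula the first is at least $c/\sqrt d$. The second has order $d^{-1}(e^{-2(x-1)^2}-e^{-2(x+1)^2})\ge c/d$.
\end{proof}

Normal approximation therefore has the best possible order for the error rate. For the hinge risk, the unlabeled distribution supports a precision finer by a factor $\sqrt d$.

\section{Application 2: Training Classifiers without Labels}
A learner must compare all points of the ball, including irregular ones. The following identity takes the place of the central limit theorem.

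\begin{prop}\label{p:blocks}
Let $s$ be large, $P\in\M_s$, $Q\sim P$ and $\|\theta\|_2\le B$. Then $f_\theta=T_0+T_1+\dots+T_m$, where $m\ge cs$ and $|T_a|\le\eta:=C/\sqrt s$ for $a\ge1$. Under both $P_y$ and $Q_y$ the variables $T_1,\dots,T_m$ are independent, and their laws are the same. For all complex $z,c_1,\dots,c_m$,
\begin{equation}\label{e:prod}
(P_y-Q_y)\,e^{zf_\theta}=(P_y-Q_y)\Big[e^{zT_0}\prod_{a=1}^m(e^{zT_a}-c_a)\Big].
\end{equation}
\end{prop}
\begin{proof}
Greedily select $m'\ge s/(4D+1)^3$ informative features at pairwise distance at least four in $G$. Their neighborhoods are disjoint and nonadjacent. On at least half of these neighborhoods the squared norm of $\theta$ is at most $2B^2/m'$. Call those $\Gamma(j_1),\dots,\Gamma(j_m)$, put $T_a=\sum_{i\in\Gamma(j_a)}\theta_iX_i$, and let $T_0$ be the rest of the score. Cauchy--Schwarz bounds $|T_a|$.

Each $T_a$ avoids some other neighborhood, so Proposition \ref{p:id} applies to it. When the product in \eqref{e:prod} is expanded, every term except $e^{zf_\theta}$ also avoids a neighborhood, and so has the same expectation under $P_y$ and $Q_y$.
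\end{proof}

\subsection{Boosting}
\begin{prop}\label{p:exp}
For $D\ge2$ and large $s$, we have $s^{-Cs}\le\Ex_{\exp}(s)\le s^{-cs}$.
\end{prop}
\begin{proof}
Take $z=-y$ and $c_a=1$ in \eqref{e:prod}. The bracket is at most $(e^\eta-1)^me^{-yf_\theta}$ in modulus. Summing over the classes gives $|R_P-R_Q|\le s^{-cs}(R_P+R_Q)$ throughout the ball. Since $R_P^*\le R_P(0)=1$, the upper bound follows.

For the lower bound we may take $d=s$ odd. Given $Y=y$, let the features be independent signs with mean $y\tanh\tau$, where $\tau=s^{-1/2}$. Apply Proposition \ref{p:hide} on a path, with $\Delta(x)=\gamma2^{-s}\prod_ix_i$ and $\gamma=2^{-s}\min(p,q)$. Then
\[
R_P(\theta)=\prod_i\frac{\cosh(\theta_i-\tau)}{\cosh\tau},\qquad R_{Q^\pm}(\theta)=R_P(\theta)\mp2\gamma\prod_i\sinh\theta_i .
\]
Put $t=\gamma\sinh^{s-1}\tau$ and evaluate $R_{Q^\pm}$ at $(\tau\pm t,\tau,\dots,\tau)$. This gives
\[
R^*_{Q^+}+R^*_{Q^-}\le2R_P^*\cosh t-4t^2\le2R_P^*-2t^2 .
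\]
By \eqref{e:two}, $\Ex_{\exp}(s)\ge t^2\ge s^{-Cs}$.
\end{proof}

\subsection{SVM: Upper Bound}
Dropping a single $T_a$ from the score shows that every Lipschitz risk is determined to within $O(s^{-1/2})$. For the hinge loss we gain a logarithm, because the characteristic function of a bounded variable cannot be very small on a large set.

We use Cartan's minimum modulus theorem \cite[Chapter I, Theorem 11]{Levin}. Let $F$ be holomorphic on $|z|\le2er$ with $F(0)=1$ and $|F|\le M$, and let $0<\zeta\le3e/2$. Then
\[
\log|F(z)|\ge-\Big(2+\log\frac{3e}{2\zeta}\Big)\log M
\]
on $|z|\le r$, outside discs whose radii sum to at most $4\zeta r$.

\begin{prop}\label{p:upper}
For the hinge loss and large $s$, all $P\in\M_s$ and $Q\sim P$ satisfy
\[
\sup_{\|\theta\|_2\le B}|R_P(\theta)-R_Q(\theta)|\le\frac C{\sqrt s\log s}.
\]
Consequently $\Ex_{\rm hinge}(s)\le2C/(\sqrt s\log s)$.
\end{prop}
\begin{proof}
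Let $\varphi_a$ be the characteristic function of $T_a/\eta$ under $P_+$, and put $F=m^{-1}\sum_a|\varphi_a|^2$. Apply \eqref{e:prod} with $z=it/\eta$ and $c_a=\varphi_a(t)$. Independence and Cauchy--Schwarz give
\[
\delta(t):=\big|(P_+-Q_+)e^{itf_\theta/\eta}\big|\le2\prod_a\big(1-|\varphi_a(t)|^2\big)^{1/2}\le2\min\big(|t|^m,\ e^{-mF(t)/2}\big).
\]
The linear part of $\psi_{\rm hinge}$ is determined exactly. Using $|x|=\pi^{-1}\int_\R(1-\cos tx)t^{-2}dt$ for the other two terms, we get
\[
|R_P(\theta)-R_Q(\theta)|\le\frac\eta\pi\int_\R\frac{\delta(t)}{t^2}\,dt .
\]
The range $|t|\le1/2$ contributes $O(2^{-m})$ to the integral. The remaining $t$ with $F(t)\ge m^{-1/2}$ contribute $O(e^{-\sqrt m/2})$.

Now $F$ is the characteristic function of a law on $[-2,2]$. It therefore extends to an entire function with $F(0)=1$ and $|F(z)|\le e^{2|z|}$. Cartan's theorem with $\zeta=\frac32e^3m^{-1/(8er)}$ shows that $\{t\in[-r,r]:F(t)<m^{-1/2}\}$ has measure at most $8\zeta r$. (This is trivial if $\zeta>3e/2$.) Splitting into the ranges $r/2<|t|\le r$, we bound the rest of the integral by
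\[
C\sum_{r=1,2,4,\dots}\frac1r\exp\Big(-\frac{\log m}{8er}\Big)\le C\sum_{r=1,2,4,\dots}\min\Big(\frac1r,\frac r{\log^2m}\Big)\le\frac C{\log m}.\qedhere
\]
\end{proof}

\subsection{Hiding a Perturbation in a Tree}
In the example of Proposition \ref{p:reg} the score is spread over about $\sqrt d$ lattice points, so it rarely sits at a kink of the loss. To match Proposition \ref{p:upper} we need integer features whose sum is $O(1)$, while the parity of the sum can still be perturbed invisibly. We obtain them from random flows along a tree.

Let $N$ be a large power of two. Number the nodes of a binary tree $1,\dots,2N-1$, with parent $v^-=\lfloor v/2\rfloor$. The nodes $v<N$ are internal and the others are leaves. Put
\[
\varepsilon=N^{-60},\qquad\ell=60\log_2N,\qquad r_v=\big\lceil80\,\ell\,(N/v)^{1/3}\big\rceil,\qquad b_k=r_1+\dots+r_k .
\]
The $r_v$ are nonincreasing, so any $k$ of them sum to at most $b_k$. Moreover
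\begin{equation}\label{e:sizes}
b_k\ge80\,\ell N^{1/3}k^{2/3},\qquad b_{2N}\le2b_N=O(N\ell),\qquad\sum_{v<2N}r_v^2\asymp N\ell^2 .
\end{equation}
A measure on $\Z$ has \emph{bandwidth} $a$ if its Fourier transform vanishes outside $[-a,a]+2\pi\Z$. We write $\|\cdot\|$ for total variation norm.

\begin{prop}\label{p:laws}
There are symmetric probability distributions $\rho_2,\dots,\rho_{2N-1}$ and $\kappa$ on $\Z$ with the following properties.
\begin{enumerate}
\item The law $\rho_v$ has bandwidth $a_v=(v/N)^{1/3}/5$, second moment $O(r_v^2)$, and $\rho_v(|x|>r_v)\le\varepsilon/2$.
\item The law $\kappa$ has bandwidth $1$, second moment $O(1)$, and $\kappa(|x|>b_k)\le\varepsilon^k$ for $1\le k\le N$.
\item The signed measure $\xi(x)=(-1)^x\kappa(x)$ satisfies $\sum_x|x|\xi(x)\le-\kappa(0)/2\le-c$.
\end{enumerate}
\end{prop}
\begin{proof}
We use products of $\sinc x=(\sin x)/x$, as in \cite{Ingham}. Let $w(x)=\prod_i\sinc(t_ix)$ be nonnegative, with at least two factors, $t_i>0$ and $\sum_it_i=a\le1$. It is the characteristic function of a continuous density $g$ on $[-a,a]$, so $\sum_xw(x)e^{itx}=2\pi g(t)\ge0$ for $|t|\le\pi$. Thus $w$ has bandwidth $a$, and $\sum_xw(x)=2\pi\max g\ge\pi/a$.

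Take $\rho_v(x)\propto\sinc^{2\ell}(a_vx/2\ell)$. Then $\rho_v(x)\le(a_v/\pi)(2\ell/(a_v|x|))^{2\ell}$ and $r_v\ge16\ell/a_v$. Summing bounds the tail by $11\cdot64^{-\ell}\le\varepsilon/2$, and likewise bounds the second moment.

Take $\kappa$ proportional to
\[
\sinc^4(x/8)\prod_{l=1,2,4,\dots,N}\sinc^{2l\ell}\Big(\frac x{20\,\ell N^{1/3}l^{2/3}}\Big).
\]
Its bandwidth is $\frac12+\frac1{10}\sum_l(l/N)^{1/3}<1$. The displayed function equals $1$ at $0$ and is at most $\sinc^4(x/8)$, which gives $\kappa(0)\ge c$ and the second moment bound. If $|x|>b_k$, the factor with $k\le l<2k$ has argument at least $2$ in modulus, so it is at most $\varepsilon^{2k}$. This gives the tail bound.

Finally $\hat\xi\ge0$ and $\hat\xi(0)=0$. Since $|x|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos tx}{1-\cos t}dt$ for integers $x$,
\[
\sum_x|x|\xi(x)=-\frac1{2\pi}\int_{-\pi}^\pi\frac{\hat\xi(t)}{1-\cos t}\,dt\le-\frac{\xi(0)}2.\qedhere
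\]
\end{proof}

Let $Z_1,\dots,Z_{2N-1}$ be independent. The root variable $Z_1$ has a law $\lambda$ to be specified. The other internal $Z_v$ have law $\rho_v$. At a leaf, $Z_v$ has law $\rho_v$ conditioned on $[-r_v,r_v]$. With $e_v$ the unit vectors, put
\[
W=Z_1e_1+\sum_{v\ge2}Z_v(e_v-e_{v^-}).
\]
Write $T$ for the sum of the coordinates of a vector, so that $T(W)=Z_1$.

Let $\Omega\subset\Z^{3N-1}$ be the box whose first $2N-1$ coordinates are bounded in modulus by $3r_v$, and whose $N$ \emph{spare} coordinates are bounded by $8r_1,\dots,8r_N$. For $w\in\Z^{2N-1}$, obtain $\bar w$ by setting to zero each internal coordinate with $|w_v|>3r_v$. Let $V=(\bar W,0)\in\Omega$. Independently replace each coordinate of $V$, with probability $N^{-3}$, by a uniform value in its range. Call the resulting law $M_\lambda$.

The law $M_\lambda$ is linear in $\lambda$. The tree, with the spare coordinates isolated, is a dependency graph for it. Each range has at most $N$ values, so when $\lambda=\kappa$,
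\begin{equation}\label{e:ham}
\Pr(V\text{ differs from }x\text{ in at most }n\text{ coordinates})\le2N^{4n}M_\kappa(x),\qquad x\in\Omega .
\end{equation}

\begin{prop}\label{p:tree}
For large $N$ there is a signed measure $\Lambda$ on $\Omega$, hidden on the leaves, with $|\Lambda|\le3M_\kappa$. Its image $\Lambda_T$ under $T$ satisfies $\sum_x(1+|x|)\,|\Lambda_T(x)-\xi(x)|=o(1)$.
\end{prop}
\begin{proof}
\emph{Step 1: a hidden measure.} Regard $\xi$ as a measure on the multiples of $e_1$, and let $\xi'$ be its restriction to $|x|\le b_N$. For a set $S$ of leaves, let $\Pi_S$ be the law of $\sum_{v\ge2,\,v\notin S}Z_v(e_v-e_{v^-})$. For a leaf $j$, let $H_j$ be the law of $-Z_je_{j^-}$, and let $H_S$ be the convolution of the $H_j$ over $j\in S$. Define
\[
\Lambda_0=\sum_S(-1)^{|S|}\,\xi'*H_S*\Pi_S .
\]
Summing out leaf $j$ turns the law of $Z_j(e_j-e_{j^-})$ into $H_j$, so the terms for $S\not\ni j$ and $S\cup\{j\}$ cancel. Hence $\Lambda_0$ is hidden on the leaves.

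\emph{Step 2: all but one term are small.} The Fourier transform of $\xi*\Pi_S$ contains the factor $\hat\xi(t_1)\prod_{2\le v<N}\hat\rho_v(t_v-t_{v^-})$. Along a path from the root to an internal node, the $a_v$ sum to less than $1$. So wherever this factor is nonzero, every internal $t_v$ is within $2$ of $\pi$ modulo $2\pi$, and hence outside $[-1,1]+2\pi\Z$.

Define $H_j^\circ$ like $H_j$, but from the unconditioned law $\rho_j$. Then $\xi*\Pi_S*H_j^\circ=0$ and $\|H_j-H_j^\circ\|\le\varepsilon$. We may therefore replace every $H_j$ by $H_j-H_j^\circ$ in $\xi*H_S*\Pi_S$. Since $\|\xi-\xi'\|\le\varepsilon^N$, this gives
\[
(\xi'*H_S)*\Pi_S=\tilde\sigma_S*\Pi_S\qquad\text{with }\|\tilde\sigma_S\|\le2\varepsilon^{|S|}.
\]
Both $\xi'*H_S$ and $\tilde\sigma_S$ are carried by vectors that vanish outside the root and the parents of $S$.

We have $T=0$ under $\Pi_S$, so restriction to a range of $T$ commutes with convolution by $\Pi_S$. For $S\ne\emptyset$, use $\tilde\sigma_S$ on $|T|\le2b_{|S|}$, and use $\xi'*H_S$ on each range $2b_{k-1}<|T|\le2b_k$ with $|S|<k\le N$. These ranges exhaust the support. On the $k$th range the root variable exceeds $b_{k-1}$ in modulus, so the mass is at most $\varepsilon^{k-1}$. For $S=\emptyset$, split $\xi'$ into its restriction $\xi_0$ to $|x|\le b_1$ and the ranges $b_{k-1}<|x|\le b_k$. Altogether
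\begin{equation}\label{e:dec}
\Lambda_0=\xi_0*\Pi_\emptyset+\sum_{k=1}^N\sum_{|S|\le k}\sigma_{S,k}*\Pi_S,\qquad\|\sigma_{S,k}\|\le2\varepsilon^{k/2}.
\end{equation}
Here $\sigma_{S,k}$ is carried by vectors with $|T|\le2b_k$ that vanish outside the root and the parents of $S$.

\emph{Step 3: moving into the box.} Define $\Phi(w)$ by replacing $w$ with $\bar w$ and storing the erased total $T(w)-T(\bar w)$ in the spare coordinates, filled greedily in order. On the support of every term in \eqref{e:dec} this total is at most $2b_N+3b_{2N}\le8b_N$ in modulus, so it fits. (If it does not fit, leave the spare coordinates at zero.)

Let $\Lambda$ be the image of $\Lambda_0$ under $\Phi$. The map $\Phi$ copies the leaves and computes all other coordinates from the internal ones, so $\Lambda$ is hidden on the leaves. It also preserves $T$ on these supports. There are at most $(N+1)^k$ sets with $|S|\le k$, so the double sum in \eqref{e:dec} has mass $O(N^{-29})$, and $|T|=O(N\ell)$ on it. Together with the second moment bound for $\kappa$, this proves the claim about $\Lambda_T$.

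\emph{Step 4: domination.} Fix a nonzero term $\sigma*\Pi_S$ of \eqref{e:dec}, giving the first term the index $k=0$. Draw $u$ from $|\sigma|/\|\sigma\|$, independently of $Z$, and put
\[
w=u+\sum_{v\ge2,\,v\notin S}Z_v(e_v-e_{v^-}).
\]
For $A\subseteq\{2,\dots,N-1\}$, let $E_A$ be the event that $A=\{v\ge2:|Z_v|>r_v\}$.

Suppose that $n:=3(k+|A|)>0$. The set $I=\{1\}\cup\{v,v^-:v\in S\cup A\}$ has at most $n$ elements. Outside $I$ the vector $w$ agrees with $w'=\sum_{v\ge2,\,v\notin S\cup A}Z_v(e_v-e_{v^-})$. On $E_A$ we have $|w'_v|\le3r_v$ for all $v$, and $T(w')=0$. Hence $|T(\bar w)|\le6b_n$. Since $|T(w)|\le2b_n$, the erased total occupies at most $n$ spare coordinates.

Now build a copy $V'$ of $V$, with $\lambda=\kappa$, by redrawing $Z_v$ for $v\in\{1\}\cup S\cup A$ and keeping the other $Z_v$. On $E_A$ the vectors $\Phi(w)$ and $V'$ differ in at most $2n$ coordinates. Moreover, $V'$ is independent of the original $(Z_v)_{v\in A}$. By \eqref{e:ham},
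\[
\Pr(\Phi(w)=x,\ E_A)\le2\varepsilon^{|A|}N^{24(k+|A|)}M_\kappa(x).
\]
In the remaining case, $k=0$ and $A=\emptyset$, nothing is erased and $|\xi_0|\le\kappa$. Its contribution to $|\Lambda(x)|$ is at most $\Pr(V=x)\le2M_\kappa(x)$. Summing over $A$, $S$ and $k$ gives
\[
|\Lambda|\le2\,(1+\varepsilon N^{24})^N\Big(1+2\sum_{k\ge1}\big((N+1)\varepsilon^{1/2}N^{24}\big)^k\Big)M_\kappa\le3M_\kappa.\qedhere
\]
\end{proof}

\subsection{SVM: Lower Bound}
We now construct a problem in which two classifiers are nearly tied for the optimum, and let the hidden measure break the tie.

\begin{prop}\label{p:lower}
For $D\ge6$ and large $s$, we have $\Ex_{\rm hinge}(s)\ge c/(\sqrt s\log s)$.
\end{prop}
\begin{proof}
By symmetry assume $p>q$. Choose a power of two with $s\le N<2s$.

\emph{The models.} Let $\mu=\sum_x|x|\kappa(x)=O(1)$. Take a constant $0<\gamma\le\min(q/p,1-q/p)$ so small that $\gamma'=p\gamma\mu/(2q)$ is at most $1-\gamma$. Put
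\[
\lambda_+=(1-\gamma)\delta_0+\gamma\kappa,\qquad\lambda_-=(1-\gamma-\gamma')\delta_0+\gamma\kappa+\gamma'\delta_{-1}.
\]
Under $P_y$ there are three independent groups of features, $4N$ in all:
\begin{itemize}
\item the constant $1$;
\item a draw from $M_{\lambda_y}$, with each coordinate divided by its bound in $\Omega$;
\item independent symmetric $U_1,\dots,U_N\in\{-1,0,1\}$ with $\Pr(U_i\ne0)=(1+y/\sqrt N)/2$.
\end{itemize}
The $U_i$ are informative. Their joint laws $\beta_+,\beta_-$ have Hellinger affinity $(1-1/N)^{N/2}\ge1/2$, so $\omega=\min(p\beta_+,q\beta_-)$ has mass at least $q/8$.

Add to the tree a path through its leaves. Join the $i$th leaf to $U_i$, to the $i$th spare coordinate and, if $i<N$, to internal node $i$. The degree is at most $6$. Since $M_{\lambda_y}\ge\gamma M_\kappa$, Proposition \ref{p:hide} applies with $J$ the set of leaves and $\Delta=(\gamma/3)\,\Lambda\otimes\omega$, rescaled as above. It yields $Q^\pm\in\M_s$.

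\emph{Two classifiers.} Let $h^{-2}$ be the sum of the squared bounds defining $\Omega$. By \eqref{e:sizes}, $h\asymp1/(\sqrt N\log N)$. There are $\theta^0$ and $\theta^1$, of norms $1$ and $\sqrt2$, with
\[
f_{\theta^0}=1,\qquad f_{\theta^1}=1+hT,
\]
where $T$ is the coordinate sum of the draw from $M_{\lambda_y}$. Clearly $R_P(\theta^0)=2q$.

Outside an event of probability $O(N^{-2})$, no coordinate is erased or replaced, and then $T=Z_1$. Since $|T|=O(N\ell)$ and $\E Z_1^2=O(1)$, we get $\E|T-Z_1|=o(1)$. Therefore
\[
R_P(\theta^1)=ph\gamma\mu/2+q(2-h\gamma')+o(h)=2q+o(h).
\]

\emph{Both are nearly optimal under $P$.} Let $\alpha=1$ if $Y=-1$ or $Z_1<0$, and $\alpha=0$ if $Y=1$ and $Z_1>0$. On $\{Y=1,Z_1=0\}$ give $\alpha$ the value in $[0,1]$ that makes $\E[\alpha\mid Y=1]=q/p$. Our choice of $\gamma$ allows this. Then
\[
\E\alpha=2q,\qquad\E\alpha Y=0,\qquad\E\alpha YZ_1=-p\gamma\mu/2+q\gamma'=0 .
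\]
Every feature other than the root is either independent of $(Y,Z_1)$ or has mean zero given $(Y,Z_1)$. For these, $\E\alpha YX_i=0$. The root feature equals $(Z_1-Z_2-Z_3)/(3r_1)$ outside an event of probability $O(N^{-2})$, so Cauchy--Schwarz gives $\E\alpha YX_i=O(1/N)$ for it. As $(1-z)_+\ge\alpha(1-z)$, every $\theta$ in the ball satisfies
\[
R_P(\theta)\ge\E\alpha-\theta\cdot\E\alpha YX\ge2q-o(h).
\]

\emph{The perturbation separates them.} Since $\Delta$ has total mass zero, $R_{Q^-}(\theta^0)=2q$. The function $\psi_{\rm hinge}$ is $2$-Lipschitz, and
\[
\psi_{\rm hinge}(1+hx)-\psi_{\rm hinge}(1)=\tfrac h2\big(|x|-3x\big)\qquad\text{for }x\ge-2/h .
\]
Propositions \ref{p:laws} and \ref{p:tree} and the symmetry of $\xi$ now give
\[
R_{Q^+}(\theta^1)-R_P(\theta^1)=\frac{\gamma\|\omega\|h}6\Big(\sum_x|x|\xi(x)+o(1)\Big)\le-ch .
\]
Thus $R^*_{Q^+}+R^*_{Q^-}\le4q-ch+o(h)$, and \eqref{e:two} completes the proof.
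\end{proof}

Apart from the intercept, all weights of $\theta^1$ are $O(N^{-1/6})$. The difficulty is therefore different from that of sparse $\theta$, the exception noted in \cite{BDL}. In the same example, the error rates of the score $h(T-1/2)$ under $Q^+$ and $P$ differ by $\gamma\|\omega\|\kappa(0)/3+o(1)\ge c$. So without regularity, the error rate of a linear classifier stays ambiguous however many features are informative.

\section{Related Work}
The setting and the dependency graph assumption come from \cite{BDL}. The consistency results there assume exact normality, and our lower bounds do not contradict them. The closest later work is that of Steinhardt and Liang \cite{SL}, who replace normality by three known, conditionally independent views. They treat the logistic and exponential losses, and substitute a modified loss for the hinge. Dependence has also been allowed through groups of variables \cite{Jaffe,BC} and through Markov graphs \cite{Ratner,Varma}. That work gives conditions under which a model can be recovered. In our setting the class conditional distributions cannot in general be recovered, and we determine how much this matters for each loss.

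That the logistic risk depends on labels only through class means is used in \cite{Quad}, and \eqref{e:fact} is a form of the factorization in \cite{Patrini}. The sufficiency in Proposition \ref{p:poly} combines this idea with the three-view argument. To our knowledge the converse and the rates in Sections 3 and 4 are new.

Distributions that agree on all small sets of coordinates are studied in \cite{BIVW}, and the effect of limited independence on halfspaces in \cite{DGJSV}. Perturbing by a parity is a standard device there. Our tree construction borrows two ideas from secure computation: masks that cancel along the edges of a graph \cite{Chaum}, and compactly supported characteristic functions as a means of exact hiding \cite{VKT}. The additional work in Proposition \ref{p:tree} is to keep the features bounded and locally dependent at the cost of a single logarithm.

\section{Discussion}
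Under exact normality, the three standard margin risks are equally accessible without labels. Under the dependence assumption that motivates normality, logistic regression needs no labels, boosting almost none, and SVM incurs a worst-case excess risk of order $1/(\sqrt s\log s)$. This gives a reason to prefer the logistic loss when no labels are available.

Our results concern unlimited unlabeled data and fixed $D$. We have not given finite-sample rates or an efficient algorithm, and the hard distributions are designed ones. The order of $\Ex_{\rm hinge}$ for $2\le D\le5$ remains open, as does its order for $m$-dependent sequences, where the tree is unavailable. It would also be useful to know how many labels are needed to go below these limits.

\end{document}
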